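\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}

\title{Statistical inference without estimation:\\ a nonasymptotic separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the ability to test every hypothesis about a parameter does not imply the ability to estimate it, even if one may lose constant factors in both accuracy and sample size. For any $n$, $K$ and $\alpha$, we construct a nonlinear Gaussian regression model with i.i.d.\ covariates and a finite parameter set $\Theta\subset\RR^{p}$. Distances are measured in the $l_{\infty}$-norm, and probabilities are taken over both the covariates and the noise. From a single observation, every null hypothesis can be tested against all alternatives at distance more than $1$, with Type I and Type II errors at most $\alpha$, and every $1$-Lipschitz functional has a $1-\alpha$ confidence interval of length $1$. Yet from $n$ observations, no estimator comes within distance $K$ with worst-case probability above $\alpha$. For fixed $n$ and $\alpha$, the gap $K$ can be a power of $\log|\Theta|$; when $n\alpha$ is small, this order is correct apart from the exponent. We also give one model, with a countable parameter set in $l_{\infty}$, where all hypotheses are testable at any prescribed rate while the minimax estimation error is infinite at every sample size.
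\end{abstract}

\section{Introduction}

It is well known that a particular hypothesis can be much easier to test than the underlying parameter is to estimate. The situation seems different for procedures that must handle \emph{all} hypotheses. Given a function $h:\RR^{p}\mapsto\RR^{m}$ and a set $\Omega\subseteq\RR^{m}$, consider
\begin{equation}
H_{0}:\,h(\theta^{*})\in\Omega\quad\textrm{vs.}\quad H_{1}:\,h(\theta^{*})\notin\Omega\label{eq:hyp}
\end{equation}
in the regression model
\begin{equation}
Y_{i}=g(V_{i};\theta^{*})+W_{i},\qquad i=1,\dots,n.\label{eq:reg}
\end{equation}
Here $g$ is a known function, $\theta^{*}$ belongs to a known set $\Theta$, and the $W_{i}$ are i.i.d.\ $\mathcal{N}(0,\sigma^{2})$ and independent of the covariates $V_{i}$.

Zhu \cite{zhu} gives a finite sample test of (\ref{eq:hyp}) for general $h$ and closed $\Omega$. She stresses that its guarantees need no bound on the estimation error or the prediction error. Her test nevertheless inverts a confidence region. Any point of that region estimates $\theta^{*}$ at the separation rate, in the distance in which separation is measured. Is this unavoidable? If every hypothesis can be tested at some separation, must $\theta^{*}$ be estimable with comparable accuracy from a comparable amount of data?

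This paper shows that the answer is no. First, we construct models where one observation suffices to test every hypothesis at separation $1$, while $n$ observations do not suffice to estimate $\theta^{*}$ within $K$. Both $n$ and $K$ are arbitrary. Second, for fixed $n$ and a fixed small error probability, we show that the largest possible gap $K$ lies between two powers of $\log|\Theta|$. Third, our models show that the standard proofs of minimax lower bounds, which reduce estimation to testing among two or more separated hypotheses, can miss the truth by an unbounded factor. These results concern i.i.d.\ covariates and the $l_{\infty}$-norm. Unlike \cite{zhu}, we do not condition on the covariates.

\subsection{Testing and estimation in regression models}

Write $\Theta_{0}=\{\theta\in\Theta:h(\theta)\in\Omega\}$. As $h$ and $\Omega$ vary, $\Theta_{0}$ ranges over all subsets of $\Theta$. We call a model \emph{$(\rho,\alpha)$-testable} from a given sample if every nonempty $\Theta_{0}\subseteq\Theta$ has a test based on that sample such that
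\begin{eqnarray}
\PP_{\theta^{*}}\{\textrm{reject }H_{0}\} & \leq & \alpha\quad\textrm{if }\theta^{*}\in\Theta_{0},\qquad\textrm{(Type I Error)}\label{eq:I}\\
\PP_{\theta^{*}}\{\textrm{accept }H_{0}\} & \leq & \alpha\quad\textrm{if }\inf_{\theta\in\Theta_{0}}\Vert\theta^{*}-\theta\Vert_{\infty}>\rho.\qquad\textrm{(Type II Error)}\label{eq:II}
\end{eqnarray}

A functional $f:\Theta\mapsto\RR$ is \emph{$1$-Lipschitz} if $|f(\theta)-f(\theta')|\leq\Vert\theta-\theta'\Vert_{\infty}$. Examples are a single coefficient, the largest coefficient, and the distance to a set. Suppose each such $f$ has an estimator $\hat{f}$ with
\begin{equation}
\PP_{\theta^{*}}\left\{ |\hat{f}-f(\theta^{*})|\leq\rho/2\right\} \geq1-\alpha\qquad\textrm{for all }\theta^{*}\in\Theta.\label{eq:func}
\end{equation}
Then the model is $(\rho,\alpha)$-testable: let $f$ be the distance to $\Theta_{0}$ and reject when $\hat{f}>\rho/2$. In turn, an estimator $\hat{\theta}$ within $\rho/2$ of $\theta^{*}$ with probability $1-\alpha$ gives (\ref{eq:func}) with $\hat{f}=f(\hat{\theta})$. Our question is whether this chain can be reversed up to constants.

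\subsection{Comparison with existing results}

The existing results point towards a positive answer. Le Cam \cite{lecam} and Birg\'e \cite{birge} build estimators from tests between balls, at a price governed by metric entropy. For finite $\Theta$, a union bound shows that of order $\log|\Theta|$ replications suffice. These arguments use only very simple hypotheses, so one may hope that tests of all composite hypotheses remove the price. For a real-valued target, Donoho and Liu \cite{dl} turn composite tests into rate-optimal estimators under regularity conditions. Polyanskiy and Wu \cite{pw} obtain universal constants for affine functionals over convex classes.

In the Gaussian sequence model with the Euclidean norm, the hardest hypothesis or functional is essentially as hard as the whole mean. Blanchard, Carpentier and Gutzeit \cite{bcg} show that testing an orthant requires the estimation rate up to logarithms. The lower bound of Koltchinskii and Zhilova \cite{kz} gives the analogous conclusion for Lipschitz functionals without logarithms. We know of no published example in which the equivalence fails after arbitrary constant losses in both accuracy and sample size.

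Several ideas in our proofs come from elsewhere.
\begin{itemize}
\item Hiding one coordinate from each set of $n$ observers is the replicated secret sharing of Ito, Saito and Nishizeki \cite{isn}.
\item In our parameter sets each coordinate can be changed alone, but changes to different coordinates do not commute. This was suggested by the pseudo-cubes that Brukhim et al.\ \cite{bcdmy} derive from the complexes of Januszkiewicz and \'Swi\k{a}tkowski \cite{js}. We use random lifts \cite{al} in place of those complexes.
\item Concentration of Lipschitz functions on expanders goes back to Alon and Milman \cite{am}, and one counting step uses a random coloring as in \cite{ayz}.
\item Our complementary upper bound uses the random partitions of \cite{ckr}, analyzed as in \cite{mn}, and a Parseval argument familiar from \cite{gl}.
\end{itemize}
We prove the versions that we need.

\subsection{Organization of this paper}

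The separation is stated and discussed in Section 2. Section 3 describes the model and the inference procedure. Section 4 extends the separation to all sample sizes at once and to multiple hypotheses. The proofs appear in the supplementary materials.

\section{Main results}

We fix $\sigma>0$ throughout and write $[k]=\{1,\dots,k\}$.

\begin{theorem}\label{thm:main}
For every integer $n\geq1$ and every $\alpha\in(0,1/4)$, there is a constant $C=C(n,\alpha)$ with the following property. For every integer $K\geq2$, there is an identified model (\ref{eq:reg}), with i.i.d.\ covariates taking finitely many values and a finite set $\Theta\subset\RR^{p}$, such that $\log|\Theta|=\log p\leq K^{C}$ and:
\begin{enumerate}
\item[(i)] every $1$-Lipschitz $f$ has an estimator $\hat{f}=\hat{f}(V_{1},Y_{1})$ satisfying
\[
\PP_{\theta^{*}}\left\{ |\hat{f}-f(\theta^{*})|\leq1/2\right\} \geq1-\alpha\qquad\textrm{for all }\theta^{*}\in\Theta;
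\]
\item[(ii)] the model is $(1,\alpha)$-testable from the single observation $(V_{1},Y_{1})$;
\item[(iii)] every (possibly randomized) estimator $\hat{\theta}\in\RR^{p}$ based on $n$ observations satisfies
\[
\frac{1}{|\Theta|}\sum_{\theta^{*}\in\Theta}\PP_{\theta^{*}}\left\{ \Vert\hat{\theta}-\theta^{*}\Vert_{\infty}\leq K\right\} \leq\alpha.
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks}. Our distance can be written as the population version of the separation in \cite{zhu} with $q=\infty$. Add $p$ new covariate values $v_{1},\dots,v_{p}$, each of probability $\varepsilon/p$, and set $g(v_{l};\theta)=\theta_{l}$. With the instruments $X_{il}=(p/\varepsilon)\mathbf{1}\{V_{i}=v_{l}\}$,
\[
\left\Vert \EE\,X_{i}\left[g(V_{i};\theta^{*})-g(V_{i};\theta)\right]\right\Vert _{\infty}=\Vert\theta^{*}-\theta\Vert_{\infty}.
\]
The bounds in Theorem \ref{thm:main} change by at most $n\varepsilon$.

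\subsection{The size of the gap}

The gap in Theorem \ref{thm:main} satisfies $K\geq(\log|\Theta|)^{1/C}$. The following complement shows that a power of $\log|\Theta|$ is the right order.

\begin{proposition}\label{prop:upper}
Suppose the observations are i.i.d., $2\leq|\Theta|<\infty$, $\alpha\in(0,1/4)$, and the model is $(1,\alpha)$-testable from one observation. Then some randomized estimator based on $n$ observations satisfies, for all $\theta^{*}\in\Theta$,
\[
\PP_{\theta^{*}}\left\{ \Vert\hat{\theta}-\theta^{*}\Vert_{\infty}\leq n\left\lceil \left(\alpha^{-1}\log|\Theta|\right)^{1/n}\right\rceil \right\} \geq1-(4n+1)\alpha.
\]
\end{proposition}

Thus, for fixed $n$ and $\alpha\leq1/(20n)$, the worst gap is at least of order $(\log|\Theta|)^{1/C}$ and at most of order $(\log|\Theta|)^{1/n}$. More observations lower the exponent, but no fixed number makes it zero. The two exponents do not match: for fixed $\alpha$, our proof gives $\log C=O(n^{2})$.

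\subsection{Discussions of the results}

First, part (i) says much more than that each coefficient is estimable. It covers the distance from $\theta^{*}$ to every point and every set. Any such distance specified in advance can be determined within $1/2$, although no point near $\theta^{*}$ can be found.

Second, take any two priors on $\Theta$ whose supports are more than $1$ apart. By part (ii), the two mixtures they induce on one observation are at total variation distance at least $1-2\alpha$. Le Cam's method with two mixtures \cite{lecam,tsy} therefore cannot detect the difficulty in part (iii). Section \ref{sec:multi} shows that using more than two separated hypotheses does not help. Our proof of part (iii) counts parameter values, in the spirit of the distance-based Fano inequality \cite{dw}.

Third, the theorem has limitations. The model is built for the purpose, and we make no claim of computational efficiency. The errors (\ref{eq:I}) and (\ref{eq:II}) average over $V_{1}$. This is needed in our model, because for each value of $V_{1}$ some distant parameters have the same regression value. We leave open whether a similar separation exists for a fixed Gaussian design or for the Euclidean norm.

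\section{The construction}

The idea is as follows. The parameter has one coordinate for each set $J$ of $n$ labels. An observation carries a random label $j$ and reveals the coordinates with $j\notin J$. Hence $n$ observations always miss a coordinate. On a product set this would also make testing impossible, since every observation misses something. We therefore link the coordinates in pairs, through bipartite graphs whose small subgraphs are very sparse. The metric ensures that a Lipschitz functional is nearly constant away from a small subgraph. On that subgraph, one endpoint of each edge almost determines the other.

\subsection{The parameter set}

Let $\ell=\lceil4\cdot16^{n}/\alpha\rceil$, and let $\J$ be the family of $n$-element subsets of $[\ell]$. List all unordered pairs of distinct members of $\J$ as $\{J_{t},J'_{t}\}$, $t=1,\dots,T$, so that
\begin{equation}
|J_{1}\cap J'_{1}|\geq|J_{2}\cap J'_{2}|\geq\dots\geq|J_{T}\cap J'_{T}|.\label{eq:order}
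\end{equation}
Let $b=\lceil24T/\alpha\rceil$, and let $a$ be the smallest power of $2$ with
\begin{equation}
a\geq\max\left\{ 2^{12},\,\alpha^{-1}\left(b^{2Tn}+2T\right)\right\} .\label{eq:a}
\end{equation}
None of these numbers depends on $K$.

We define finite sets $\X_{0},\dots,\X_{T}$ of vectors $x=(x_{J})_{J\in\J}$, and a graph $G_{t}$ on each $\X_{t}$. Start with $\X_{0}=[a]^{\J}$ and let $G_{0}$ have no edges.

At stage $t\geq1$, put $M=|\X_{t-1}|$ and $r=M^{12K+1}$. Let $\Sigma$ and $\Sigma'$ be the sets of values taken on $\X_{t-1}$ by the coordinates $J_{t}$ and $J'_{t}$. Choose a permutation $\pi_{s,s'}$ of $[r]$ for each $(s,s')\in\Sigma\times\Sigma'$. Let $B_{t}$ be the bipartite graph with left side $\Sigma\times[r]$ and right side $\Sigma'\times[r]$, in which $(s,u)$ is joined to $(s',\pi_{s,s'}(u))$ for all $s,s',u$.

\begin{lemma}\label{lem:sparse}
The permutations can be chosen so that, for every set $U$ of at most $r/(8M)$ vertices of $B_{t}$, the edges inside $U$ can be directed with all out-degrees at most $3$.
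\end{lemma}

Fix such a choice. The set $\X_{t}$ consists of the vectors obtained from some $x\in\X_{t-1}$ and $u\in[r]$ by the two replacements
\[
x_{J_{t}}\mapsto\left(x_{J_{t}},\,u\right),\qquad x_{J'_{t}}\mapsto\left(x_{J'_{t}},\,\pi_{x_{J_{t}},x_{J'_{t}}}(u)\right).
\]
Thus $|\X_{t}|=Mr=M^{12K+2}$. For $x\in\X_{t}$, the coordinates $J_{t}$ and $J'_{t}$ are the endpoints of an edge $e(x)$ of $B_{t}$. Deleting the two appended symbols gives a point $x^{-}\in\X_{t-1}$.

Given $x^{-}$, either appended symbol determines the other. So each vertex $w=(s,u)$ of $B_{t}$ defines a map $\iota_{w}:\X_{t-1}\mapsto\X_{t}$, which appends $u$ on the side of $w$ and the forced symbol on the other side. This map depends only on $u$ and on the side of $w$. We have $(\iota_{w}(x))^{-}=x$ for $x\in\X_{t-1}$, and for $x\in\X_{t}$,
\begin{equation}
x=\iota_{w}(x^{-})\qquad\textrm{whenever }w\textrm{ is an endpoint of }e(x).\label{eq:section}
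\end{equation}

The graph $G_{t}$ has two kinds of edges. The \emph{inherited} edges join $\iota_{w}(x)$ to $\iota_{w}(x')$, for every $w$ and every edge $xx'$ of $G_{t-1}$. The \emph{new} edges are supplied by the next lemma.

A \emph{$J$-line} of $\X_{t}$ is a maximal set of points that agree in all coordinates other than $J$. We call $x\in\X_{t}$ \emph{crowded} if, for some $J$, another point of its $J$-line is at distance at most $2K$ from $x$ in $G_{t}$.

\begin{lemma}\label{lem:edges}
Every line of $\X_{t}$ has exactly $a$ points. The new edges can be chosen so that, at each stage $t\geq1$:
\begin{enumerate}
\item[(a)] any two disjoint subsets of $\X_{t}$ with at least $r/(32M)$ points each are joined by an edge of $G_{t}$;
\item[(b)] the fraction of crowded points in $\X_{t}$ is at most $2t/a$.
\end{enumerate}
\end{lemma}

Let $d$ be the distance in $G_{T}$, truncated at $2K+1$; this is a metric on $\X_{T}$. Set $p=|\X_{T}|$ and
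\[
\theta(x)=\left(d(x,z)\right)_{z\in\X_{T}}\in\RR^{p},\qquad\Theta=\{\theta(x):x\in\X_{T}\}.
\]
By the triangle inequality, $\Vert\theta(x)-\theta(x')\Vert_{\infty}=d(x,x')$. We identify $\Theta$ with $\X_{T}$. For $x\in\X_{T}$, write $x^{T}=x$ and $x^{t-1}=(x^{t})^{-}$. Note that the coordinate $x_{J}^{t}$ determines $x_{J}^{t'}$ for all $t'\leq t$.

\subsection{The regression function}

The covariate is a pair $V=(j,\phi)$, which may be coded as a real number. The \emph{label} $j$ is uniform on $[\ell]$. Independently, $\phi$ assigns i.i.d.\ uniform \emph{tags} in $[b]$ to the vertices of $B_{1},\dots,B_{T}$, whose sides we regard as pairwise disjoint sets. The \emph{message} of $x\in\X_{T}$ at $V$ consists of
\begin{itemize}
\item the coordinates $x_{J}$ with $j\notin J$, and
\item the tags of the left and right endpoints of $e(x^{t})$, for $t=1,\dots,T$.
\end{itemize}
Number the possible messages, and let $g(V;\theta(x))$ be $\Delta$ times the number of the message. We choose $\Delta$ so that $\PP\{|W_{1}|\geq\Delta/2\}\leq\alpha/4$. Rounding $Y_{1}/\Delta$ then recovers the message with probability at least $1-\alpha/4$.

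\subsection{The inference procedure}\label{sec:proc}

Call $f:\X_{t}\mapsto\RR$ \emph{admissible} if it changes by at most $1$ along each edge of $G_{t}$. Every $1$-Lipschitz functional is admissible on $\X_{T}$. If $f$ is admissible on $\X_{t}$, then $f\circ\iota_{w}$ is admissible on $\X_{t-1}$ for every $w$.

\begin{lemma}\label{lem:conc}
Let $t\geq1$ and let $f$ be admissible on $\X_{t}$. There are a number $c$, a set $U$ of vertices of $B_{t}$, and directions for the edges inside $U$ with out-degrees at most $3$, such that $|f(x)-c|\leq1/2$ whenever $e(x)$ has an endpoint outside $U$.
\end{lemma}

Fix one such choice for every $t$ and every admissible function. The procedure takes as input an admissible $f$ on $\X_{T}$, the covariate, and the message of an unknown $x$. It maintains a list of \emph{known} coordinates, initially those with $j\notin J$. At stage $t$ it holds the value $x_{J}^{t}$ of each known coordinate, and a known coordinate stays known as $t$ decreases.

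Set $f_{T}=f$. For $t=T,T-1,\dots,1$, take the number $c_{t}$, the set $U_{t}$ and the directions associated with $f_{t}$, and do the following.
\begin{enumerate}
\item If neither $J_{t}$ nor $J'_{t}$ is known, give up.
\item If a known endpoint of $e(x^{t})$ lies outside $U_{t}$, output $c_{t}$ and stop.
\item If only one endpoint is known, examine its out-neighbors. If one of them has the tag reported for the missing endpoint, adopt the first such vertex as that endpoint and mark its coordinate as known.
\item If both endpoints are now known, let $w_{t}$ be the head of the directed edge between them. Otherwise let $w_{t}$ be the known endpoint. Set $f_{t-1}=f_{t}\circ\iota_{w_{t}}$.
\end{enumerate}
If stage $0$ is reached, output $f_{0}(x^{0})$ when all coordinates are known, and give up otherwise.

\begin{proposition}\label{prop:decode}
For every admissible $f$ on $\X_{T}$ and every $x\in\X_{T}$, the procedure outputs a number within $1/2$ of $f(x)$ with probability at least
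\[
1-\frac{6T}{b}-\frac{16^{n}}{\ell}\geq1-\frac{\alpha}{2}
\]
over the covariate.
\end{proposition}

\noindent\textbf{Remarks}. The number of stages far exceeds the number of labels, so we cannot afford to lose even one label per stage. The ordering (\ref{eq:order}) ensures that at most $16^{n}$ labels are lost in total, whatever the value of $\ell$.

\section{Extensions}

\subsection{One model for all sample sizes}

The model in Theorem \ref{thm:main} depends on $n$ and $K$. If we allow infinitely many coefficients, a single model works for all of them.

\begin{theorem}\label{thm:single}
Let $\alpha\in(0,1/4)$ and let $\rho_{1}\geq\rho_{2}\geq\dots$ be any positive numbers. There is a model (\ref{eq:reg}), with i.i.d.\ covariates uniform on $[0,1]$ and a countable set $\Theta\subset l_{\infty}$, such that for every sample size $n$:
\begin{enumerate}
\item[(i)] every $1$-Lipschitz functional has an estimator satisfying (\ref{eq:func}) with $\rho=\rho_{n}$, and hence the model is $(\rho_{n},\alpha)$-testable;
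\item[(ii)] for every estimator $\hat{\theta}$ and every $K<\infty$,
\[
\inf_{\theta^{*}\in\Theta}\PP_{\theta^{*}}\left\{ \Vert\hat{\theta}-\theta^{*}\Vert_{\infty}\leq K\right\} =0.
\]
\end{enumerate}
\end{theorem}

\subsection{Multiple hypotheses}\label{sec:multi}

The usual form of Fano's method \cite{tsy} selects many well separated hypotheses and shows that the true one cannot be identified. In our models it can be.

\begin{proposition}\label{prop:multi}
Suppose $\Theta$ is finite, $\alpha\in(0,1/4)$, and the model is $(1,\alpha)$-testable from one observation. Let $S_{1},\dots,S_{k}$ be nonempty subsets of $\Theta$ such that points in different sets are more than $1$ apart. Then there is a randomized rule, based on one observation, that returns $i$ with probability at least $1-4\alpha$ whenever $\theta^{*}\in S_{i}$.
\end{proposition}

In the model of Theorem \ref{thm:main}, a reduction to such a testing problem can therefore certify an error probability of at most $4\alpha$. The actual worst-case probability of missing $\theta^{*}$ by more than $K$ is at least $1-\alpha$.

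\appendix

\section{Supplementary materials}

\subsection{Proof of Lemma \ref{lem:sparse}}

Choose the permutations independently and uniformly. The graph $B_{t}$ has at most $2Mr$ vertices. A set of $k\leq r/(8M)$ vertices contains at most $k^{2}/4$ left-right pairs. Prescribe $2k$ of these pairs. If they can all be edges, then they fix at most $k$ values of each permutation. So they are all edges with probability at most $(r-k)^{-2k}\leq(2/r)^{2k}$.

The probability that some set of $k$ vertices spans at least $2k$ edges is therefore at most
\[
\left(\frac{2eMr}{k}\right)^{k}\left(\frac{ek}{8}\right)^{2k}\left(\frac{2}{r}\right)^{2k}=\left(\frac{e^{3}Mk}{8r}\right)^{k}\leq\left(\frac{e^{3}}{64}\right)^{k}<3^{-k}.
\]
The sum over $k\geq1$ is less than $1$. Hence, for some choice of permutations, every nonempty set of at most $r/(8M)$ vertices has a vertex with at most $3$ neighbors in the set. Given $U$, repeatedly remove such a vertex and direct its remaining edges away from it. \qed

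\subsection{Proof of Lemma \ref{lem:edges}}

\emph{Lines.} We show that $x'\mapsto(x')^{-}$ maps the $J$-line of $x\in\X_{t}$ bijectively onto the $J$-line of $x^{-}$. At least one of $J_{t},J'_{t}$ differs from $J$; let $w$ be the corresponding endpoint of $e(x)$. Every $x'$ on the $J$-line of $x$ has the endpoint $w$, so $x'=\iota_{w}((x')^{-})$ by (\ref{eq:section}). This gives injectivity.

Conversely, let $z$ be on the $J$-line of $x^{-}$. Then $\iota_{w}(z)$ agrees with $x$ on the side of $w$. It agrees with $x$ on the other side too, unless that side is the coordinate $J$. So $\iota_{w}(z)$ is on the $J$-line of $x$, which gives surjectivity. Lines of $\X_{0}$ have $a$ points, and hence all lines do.

\emph{Property (a).} Put $N=Mr$ and $\lambda=2^{11}M^{4}$. Make each pair of points of $\X_{t}$ a new edge independently with probability $\lambda/N$. There are at most $4^{N}$ pairs of subsets. Thus (a) fails with probability at most
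\[
4^{N}\exp\left(-\frac{\lambda}{N}\cdot\frac{r^{2}}{2^{10}M^{2}}\right)=\left(\frac{4}{e^{2}}\right)^{N}<\frac{1}{2}.
\]

\emph{Property (b).} Each point of $\X_{t}$ lies in the images of at most two distinct maps $\iota_{w}$, so it meets at most $2M$ inherited edges. Fix distinct $x,x'\in\X_{t}$. We bound the expected number of simple paths of length $l$ from $x$ to $x'$ that contain a new edge.

Choose the position of one new edge, and build the rest of the path inwards from the two ends. The chosen edge contributes a factor $\lambda/N$. Each other step contributes at most $2M+N\cdot\lambda/N\leq2\lambda$, because distinct new edges are independent. Since $M\geq2^{12}$, we have $2\lambda\leq M^{5}$ and $(2K)^{2}\leq M^{2K}$. The probability that such a path exists with $l\leq2K$ is therefore at most
\[
\sum_{l=1}^{2K}l\,(2\lambda)^{l-1}\frac{\lambda}{N}\leq\frac{(2K)^{2}(2\lambda)^{2K}}{N}\leq\frac{M^{12K}}{N}=\frac{1}{M^{2}}.
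\]

A point shares a line with $|\J|(a-1)\leq a^{|\J|}\leq M$ other points. Consider the fraction of points joined to one of these by such a path. Its expectation is at most $1/M$, so it is at most $2/M\leq2/a$ with probability at least $1/2$. Fix new edges for which both this bound and (a) hold.

Any other crowded point $x$ is joined to another point on one of its lines by at most $2K$ inherited edges. Deleting the appended symbols gives a walk in $G_{t-1}$ of the same length. By the first part of the proof, its ends are distinct points on a line, so $x^{-}$ is crowded. Every point of $\X_{t-1}$ has exactly $r$ preimages. Hence the fraction of crowded points grows by at most $2/a$ at each stage, and it is zero at stage $0$. \qed

\subsection{Proof of Lemma \ref{lem:conc}}

Let $k=r/(32M)$, which is an integer because $M$ is a power of $2$. Let $\tau$ be the $k$th smallest value of $f$, counted with multiplicity. Then $\{f<\tau\}$ has fewer than $k$ points and $\{f\leq\tau\}$ has at least $k$. No edge joins $\{f\leq\tau\}$ to $\{f>\tau+1\}$. By Lemma \ref{lem:edges}(a), the latter set has fewer than $k$ points.

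Set $c=\tau+1/2$. Let $U$ consist of both endpoints of $e(x)$, for all $x$ with $|f(x)-c|>1/2$. Then $|U|\leq4k=r/(8M)$, and Lemma \ref{lem:sparse} provides the directions. \qed

\subsection{Proof of Proposition \ref{prop:decode}}

Fix $f$ and $x$.

\emph{Step 1: a sequence that does not depend on the covariate.} Set $f_{T}=f$. Given $f_{t}$, with its associated $c_{t}$, $U_{t}$ and directions, define an endpoint $w_{t}$ of $e(x^{t})$ as follows.
\begin{itemize}
\item If both endpoints lie in $U_{t}$, take the head of the edge.
\item If exactly one endpoint lies in $U_{t}$, take that one.
\item If neither does, take the left endpoint.
\end{itemize}
Set $f_{t-1}=f_{t}\circ\iota_{w_{t}}$. In this proof the symbols $f_{t},c_{t},U_{t},w_{t}$ refer to this sequence. By (\ref{eq:section}),
\begin{equation}
f_{t}(x^{t})=f(x)\qquad\textrm{for all }t.\label{eq:value}
\end{equation}

\emph{Step 2: the procedure follows this sequence.} Let $\mathcal{E}$ be the following event. For every $t$ and every endpoint $w\in U_{t}$ of $e(x^{t})$, with other endpoint $w'$, no out-neighbor $z\neq w'$ of $w$ has $\phi(z)=\phi(w')$. This involves at most $6T$ comparisons between fixed distinct vertices, so $\PP(\mathcal{E}^{c})\leq6T/b$.

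Work on $\mathcal{E}$. Suppose the procedure enters stage $t$ with the function $f_{t}$ and with correct values for its known coordinates, and suppose it does not stop. Then every known endpoint lies in $U_{t}$. If both endpoints are known, it selects the head, which is $w_{t}$. If only one endpoint $w$ is known, there are two cases.
\begin{itemize}
\item The other endpoint $w'$ lies in $U_{t}$ and the edge is directed from $w$ to $w'$. Then the procedure correctly adopts $w'$ and selects $w'=w_{t}$.
\item Either $w'\notin U_{t}$ or the edge is directed towards $w$. Then the procedure adopts nothing and selects $w=w_{t}$.
\end{itemize}
By induction, the procedure follows the sequence of Step 1 until it stops. By (\ref{eq:value}) and Lemma \ref{lem:conc}, any output is within $1/2$ of $f(x)$.

The description above also shows that on $\mathcal{E}$ the run depends only on the label $j$. We call it run $j$. Let $F$ be the set of labels whose run gives up. It remains to show that $|F|\leq16^{n}$.

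\emph{Step 3: a constraint on two labels in $F$.} For $j\in F$, let $t_{j}$ be the stage at which run $j$ gives up. If $t_{j}\geq1$, put $(I_{j},I'_{j})=(J_{t_{j}},J'_{t_{j}})$. If $t_{j}=0$, let $I_{j}=I'_{j}$ be a coordinate that is still unknown. In both cases run $j$ never knows $I_{j}$ or $I'_{j}$. In particular, $j\in I_{j}\cap I'_{j}$.

We claim that no two labels $j,k\in F$ satisfy
\begin{equation}
j\notin I'_{k},\qquad k\notin I_{j},\qquad|I_{j}\cap I'_{k}|<\min\left\{ |I_{j}\cap I'_{j}|,\,|I_{k}\cap I'_{k}|\right\} .\label{eq:forbid}
\end{equation}
Suppose they do. Then $I_{j}\neq I'_{k}$, since only the first set contains $j$. So $\{I_{j},I'_{k}\}=\{J_{t},J'_{t}\}$ for some $t\geq1$. By (\ref{eq:order}) and (\ref{eq:forbid}), we have $t>t_{j}$ and $t>t_{k}$. Both runs therefore complete stage $t$ without stopping.

Run $j$ knows the coordinate $I'_{k}$ from the start, and run $k$ knows $I_{j}$ from the start. As neither run stops, both endpoints of $e(x^{t})$ lie in $U_{t}$, and so this edge is directed. If its tail is the coordinate $I'_{k}$, then run $j$ knows $I_{j}$ after stage $t$. If its tail is the coordinate $I_{j}$, then run $k$ knows $I'_{k}$ after stage $t$. Each case is a contradiction, which proves the claim.

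\emph{Step 4: counting.} Color the elements of $[\ell]$ independently and uniformly with four colors. Call $j\in F$ \emph{well colored} if the disjoint sets
\[
I_{j}\setminus I'_{j},\qquad I'_{j}\setminus I_{j},\qquad(I_{j}\cap I'_{j})\setminus\{j\},\qquad\{j\}
\]
receive only the colors $1$, $2$, $3$ and $4$, respectively. This has probability $4^{-|I_{j}\cup I'_{j}|}\geq16^{-n}$.

Suppose two distinct labels $j,k$ are well colored. The only element of color $4$ in $I_{j}$ is $j$, and the only one in $I'_{k}$ is $k$. Hence $j\notin I'_{k}$ and $k\notin I_{j}$. Moreover, $I_{j}$ has no element of color $2$ and $I'_{k}$ has none of color $1$. Thus every element of $I_{j}\cap I'_{k}$ has color $3$, which gives
\[
I_{j}\cap I'_{k}\subseteq(I_{j}\cap I'_{j})\setminus\{j\},\qquad I_{j}\cap I'_{k}\subseteq(I_{k}\cap I'_{k})\setminus\{k\}.
\]
So (\ref{eq:forbid}) holds, contrary to Step 3.

Every coloring therefore has at most one well colored label. Taking expectations yields $16^{-n}|F|\leq1$. The procedure succeeds on $\mathcal{E}\cap\{j\notin F\}$, and the choices of $b$ and $\ell$ give the stated bound. \qed

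\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

For part (i), round $Y_{1}/\Delta$ and apply the procedure of Section \ref{sec:proc}. Output $0$ if the result of rounding is not a possible message at $V_{1}$, or if the procedure gives up. By Proposition \ref{prop:decode}, the error probability is at most $\alpha/4+\alpha/2$. Part (ii) follows as explained after (\ref{eq:func}).

For part (iii), let $x$ be uniform on $\X_{T}$. Condition on the covariates, the noise, and the internal randomness of $\hat{\theta}$, all of which are independent of $x$. Choose $J\in\J$ containing the labels of the $n$ observations.

As $x$ runs over a $J$-line, the revealed coordinates do not change. Only the $2Tn$ reported tags can vary, so $\hat{\theta}$ takes at most $b^{2Tn}$ values on the line. If two points of the line are within $K$ of the same value of $\hat{\theta}$, then their distance is at most $2K$ and both are crowded. Hence $\hat{\theta}$ is within $K$ of the truth for at most $b^{2Tn}$ uncrowded points on each line. The $J$-lines partition $\X_{T}$. By Lemma \ref{lem:edges} and (\ref{eq:a}), the conditional probability of success is at most
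\[
\frac{b^{2Tn}}{a}+\frac{2T}{a}\leq\alpha.
\]

The model is identified: distinct points differ in some coordinate $J$, and their messages differ whenever $j\notin J$. Finally, since $12K+2\leq K^{5}$ for $K\geq2$,
\[
\log|\Theta|=(12K+2)^{T}\,|\J|\log a\leq K^{C},\qquad C=5T+\log_{2}\left(|\J|\log a\right).
\]
For fixed $\alpha$, the bound $T\leq\ell^{2n}$ and the definition of $a$ give $\log C=O(n^{2})$. \qed

\subsection{Proof of Theorem \ref{thm:single}}

For $k\geq1$, put $n_{k}=\lceil k^{2}\log(2/\alpha)\rceil$ and $K_{k}=\max\{2,\lceil k/\rho_{n_{k}}\rceil\}$. Apply the construction of Section 3 with $(k,\alpha/k,K_{k})$ in place of $(n,\alpha,K)$. Call its parameter set $\Theta^{(k)}$ and its covariate $V^{(k)}$. Let $D^{(k)}$ be a Bernoulli variable with mean $k^{-2}$. One uniform covariate $V$ can generate all the $V^{(k)}$ and $D^{(k)}$ independently. Define
\[
\Theta=\left\{ (k,\,\rho_{n_{k}}\theta,\,0,0,\dots):\,k\geq1,\ \theta\in\Theta^{(k)}\right\} .
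\]
The new message of such a point consists of $k$, the message of $\theta$ at $V^{(k)}$, and also $\theta$ itself if $D^{(k)}=1$. There are countably many messages, and we code them by multiples of $\Delta$, with $\PP\{|W_{1}|\geq\Delta/2\}\leq\alpha/4$.

For part (i), first read $k$ from the first response. If $n<n_{k}$, apply the procedure of Section \ref{sec:proc} to the first observation and the functional
\[
\theta\mapsto f(k,\rho_{n_{k}}\theta,0,\dots)/\rho_{n_{k}},
\]
which is $1$-Lipschitz on $\Theta^{(k)}$. After rescaling, the error is at most $\rho_{n_{k}}/2\leq\rho_{n}/2$, except with probability $\alpha/2$. If $n\geq n_{k}$, read $\theta$ from the first observation with $D^{(k)}=1$. There is none with probability $(1-k^{-2})^{n}\leq\alpha/2$. In either case we round at most two responses, whose indices are determined by $k$ and the covariates. Rounding errors add at most $\alpha/2$.

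For part (ii), take $k\geq\max\{n,K\}$ and draw the parameter uniformly from the $k$th component. With probability at least $1-n/k^{2}\geq1-1/k$, no observation has $D^{(k)}=1$. On this event the counting argument of Section \ref{sec:pfmain} applies, because $n\leq k$. An estimator with error at most $K$ yields, by rescaling, an estimator of $\theta\in\Theta^{(k)}$ with error at most $K_{k}$. Its average probability of success is therefore at most $(1+\alpha)/k$. Let $k\to\infty$. \qed

\subsection{Proof of Proposition \ref{prop:multi}}

For $\varepsilon\in\{-1,1\}^{k}$, test the null set $\bigcup_{i:\varepsilon_{i}=1}S_{i}$. Let $\psi_{\varepsilon}\in[-1,1]$ be one minus twice the probability of rejection given the observation. If the null set is empty, put $\psi_{\varepsilon}=-1$. For $\theta^{*}\in S_{i}$, (\ref{eq:I}) and (\ref{eq:II}) give $\varepsilon_{i}\EE_{\theta^{*}}\psi_{\varepsilon}\geq1-2\alpha$.

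Define $\gamma_{i}=2^{-k}\sum_{\varepsilon}\varepsilon_{i}\psi_{\varepsilon}$. By Bessel's inequality, $\sum_{i}\gamma_{i}^{2}\leq1$. Return $i$ with probability $\gamma_{i}^{2}$, and assign any remaining probability to the index $1$. For $\theta^{*}\in S_{i}$, the probability of success is at least
\[
\EE_{\theta^{*}}\gamma_{i}^{2}\geq\left(\EE_{\theta^{*}}\gamma_{i}\right)^{2}\geq(1-2\alpha)^{2}\geq1-4\alpha.
\]
This proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:upper}}

Let $k=\lceil(\alpha^{-1}\log|\Theta|)^{1/n}\rceil$, and write $\mathcal{B}(\theta,s)$ for the closed ball of radius $s$ in $\Theta$. We construct probability measures $\mu_{0},\dots,\mu_{n}$ on $\Theta$, where $\mu_{0}$ is uniform and $\mu_{t}$ depends on the first $t$ observations.

Given $\mu_{t-1}$, draw $s$ uniformly from $\{(t-1)k,\dots,tk-1\}$ and draw $z_{1},z_{2},\dots$ independently from $\mu_{t-1}$. Set
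\[
S_{i}=\mathcal{B}(z_{i},s)\setminus\bigcup_{l<i}\mathcal{B}(z_{l},s+1).
\]
Points in different sets are more than $1$ apart, and only finitely many sets are nonempty. Apply Proposition \ref{prop:multi} to the nonempty sets and the $t$th observation. Let $\mu_{t}$ be the conditional law, given the first $t$ observations, of the center $z_{i}$ of the returned set.

Fix $\theta^{*}$ and put $\beta_{t}=\mu_{t}(\mathcal{B}(\theta^{*},tk))$, so that $\beta_{0}=1/|\Theta|$. Suppose $\beta_{t-1}>0$. The point $\theta^{*}$ belongs to some $S_{i}$ exactly when the first center in $\mathcal{B}(\theta^{*},s+1)$ lies in $\mathcal{B}(\theta^{*},s)$. By the inequality of arithmetic and geometric means, this event has probability
\[
\frac{1}{k}\sum_{s=(t-1)k}^{tk-1}\frac{\mu_{t-1}(\mathcal{B}(\theta^{*},s))}{\mu_{t-1}(\mathcal{B}(\theta^{*},s+1))}\geq\beta_{t-1}^{1/k}.
\]

Let $\xi_{t}\in[0,1]$ be the probability that the correct set is returned, conditional on this event and on the first $t$ observations. If $\beta_{t-1}=0$, put $\xi_{t}=1$. In both cases $\beta_{t}\geq\xi_{t}\beta_{t-1}^{1/k}$. Since $\xi^{1/k}\geq\xi$ on $[0,1]$, iteration gives
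\[
\beta_{n}\geq|\Theta|^{-1/k^{n}}\prod_{t=1}^{n}\xi_{t}\geq e^{-\alpha}\prod_{t=1}^{n}\xi_{t}.
\]

The sets at step $t$ are independent of the $t$th observation. So by Proposition \ref{prop:multi}, the conditional mean of $\xi_{t}$ given the earlier observations is at least $1-4\alpha$. Drawing $\hat{\theta}$ from $\mu_{n}$, we obtain
\[
\PP_{\theta^{*}}\left\{ \Vert\hat{\theta}-\theta^{*}\Vert_{\infty}\leq nk\right\} =\EE_{\theta^{*}}\beta_{n}\geq e^{-\alpha}(1-4\alpha)^{n}\geq1-(4n+1)\alpha.
\]
This is the stated bound. \qed

\end{document}
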